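# A Sharp Rate Limit for Objective-Independent Lyapunov Functions of Fixed-Step First-Order Algorithms With Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent construction of projected algorithms starts from a Lyapunov function that decreases at every step and depends only on the algorithm's state and its last $\ell$ gradient samples. We determine how fast such a function can decrease. Consider smooth strongly convex objectives with condition number $\kappa$, in dimension at least $4\ell+4$. For every linear time-invariant algorithm of relative degree $r$, the certified rate $\rho$ satisfies $\kappa(1-\rho^r)^2\le 1-\rho^{2(\ell+r)}$, even if the Lyapunov function is not quadratic. For $\ell=0$ and for $\ell\ge r-1$, this gives the exact infimum of the certifiable rates. For all $\ell$ and $r$, positive definite quadratic forms bring $1-\rho^r$ within a factor 16 of the limit.

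## I. Introduction

Fixed-step first-order algorithms are Lur'e systems, and their rates can be studied with integral quadratic constraints (IQCs) [1]. This approach produced the triple momentum method [2], whose rate $1-1/\sqrt\kappa$ is optimal [3] and has been extended to composite problems [4]. Delayed gradients have been treated by numerical synthesis [5] and by explicit momentum tuning [6].

Li, Lestas and Nagahara [7] proposed handling constraints by projecting in the norm of a quadratic Lyapunov function of the unconstrained algorithm. Li, Zhou, Shen and Nagahara [8] extended the idea to relative degree $r>1$. Their Lyapunov function acts on a lifted state that stores the last $\ell$ query points and gradients. Since it must define a norm, it contains no function values, unlike the Lyapunov functions of [9], [10]. Its existence is assumed in [8], where the sufficiency and necessity of the associated multipliers are left open.

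The closest earlier limits concern other certificates. Lessard and Seiler [11] showed that gradient descent is optimal under the sector IQC, and found the triple momentum rate to be optimal under the off-by-one IQC. Scherer and Ebenbauer [12] derived limits for causal Zames–Falb multipliers. These dynamic IQCs are summed over the whole past, so they do not measure the cost of a finite window.

This paper computes that cost. Its contributions are the following.

1. For every linear time-invariant algorithm of relative degree $r$, in dimension at least $4\ell+4$, an objective-independent stepwise Lyapunov function with memory $\ell$ and rate $\rho$ satisfies
$$\kappa(1-\rho^r)^2\le 1-\rho^{2(\ell+r)}.\tag{1}$$
The same statement holds with $\ell$ replaced by the total number of state vectors.
2. In such dimensions, Nesterov's method and the triple momentum method have no such function, at any rate below one, unless $\ell+1>\sqrt\kappa/8$.
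3. If $\ell=0$ or $\ell\ge r-1$, an explicit unconstrained algorithm shows that (1) is sharp. Its Lyapunov functions are quadratic and positive along trajectories. If positive definiteness on the whole space is required, as in [8], we match (1) within a factor 16 in $1-\rho^r$, for all $\ell$ and $r$.

For $r=1$, the endpoints $\ell=0$ and $\ell\to\infty$ of (1) are the two rates of [11]. For every finite $\ell$, the certificates of [8] are strictly slower than $r$ interleaved copies of the triple momentum method. Functions that use values of $f$, or gradients at points the algorithm never queries, are outside our scope.

The proof borrows three ideas: high-dimensional counterexamples built from planar rotations [13], [14], analytic interpolation for rate bounds [15], [16], and the Wiener–Hopf factorization of random walks [17, Ch. XII]. The main new steps are an inequality for the Wiener–Hopf factors of a finite-window multiplier (Lemma 4) and a multiplier that makes the bound tight (Lemma 5).

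Section II fixes the setting. Section III proves the lower bounds, and Section IV constructs matching algorithms. Section V revisits the example of [8], and Section VI concludes.

## II. Preliminaries

We write $\mathbf 1$ for the all-ones vector and $\operatorname{im}$ for the range of a map. Kronecker products with $I_d$ are suppressed. A square matrix $Q$ is *doubly hyperdominant* if its off-diagonal entries are nonpositive, $Q\mathbf 1\ge0$ and $Q^\top\mathbf 1\ge0$. The cone of such matrices with indices $0,\dots,\ell$ is denoted by $\mathcal Q$.

### A. Convex analysis

Let $0<m<L$ and $\kappa=L/m$. The class $S(m,L)$ consists of the $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. To a sample $(y,u)$ we associate
$$p=u-my,\qquad q=Ly-u,\qquad\text{so that}\quad p+q=(L-m)y.$$
Samples $(y_a,u_a)$ are *consistent* if some $f\in S(m,L)$ satisfies $\nabla f(0)=0$ and $\nabla f(y_a)=u_a$ for all $a$. The next lemma is essentially known [10], [18], [19].

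**Lemma 1.** *The samples $(y_a,u_a)$, $0\le a\le\ell$, are consistent if and only if*
$$\sum_{a,b}Q_{ab}\langle p_a,q_b\rangle\ge0\quad\text{for all }Q\in\mathcal Q.\tag{2}$$
*In that case, for either $h\in\{m,L\}$, one can choose $f$ with $\nabla f(y)-hy$ bounded.*

*Proof.* Suppose $f$ exists, and normalize $f(0)=0$. Put
$$\phi_a=(L-m)\big(f(y_a)-\tfrac m2\|y_a\|^2\big)-\tfrac12\|p_a\|^2,\qquad \psi_a=\langle p_a,q_a\rangle-\phi_a.$$
The standard inequalities for $S(m,L)$ [19] read $\phi_b\ge\phi_a+\langle p_a,q_b-q_a\rangle$, and they also apply to the sample $(0,0)$. Thus $\phi_a,\psi_a\ge0$ and $\langle p_a,q_b\rangle\le\psi_a+\phi_b$, with equality for $a=b$. The sum in (2) is therefore at least $\sum Q_{ab}(\psi_a+\phi_b)\ge0$.

Conversely, adjoin the sample $(0,0)$. If $\Pi$ permutes the $\ell+2$ samples, deleting the new row and column from $I-\Pi$ leaves a matrix in $\mathcal Q$. So (2) makes the pairs $(q_a,p_a)$, including $(0,0)$, cyclically monotone. They then lie in the subdifferential of a convex function $\varphi$ [20, Thm. 24.8], which we may take to be a maximum of finitely many affine functions.

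The Moreau envelope $\hat\varphi$ is convex, its gradient is bounded and 1-Lipschitz, and $\nabla\hat\varphi(p_a+q_a)=p_a$. For $h=m$, take
$$f(y)=\tfrac m2\|y\|^2+\hat\varphi\big((L-m)y\big)/(L-m).$$
For $h=L$, exchange $p$ and $q$ and subtract the corresponding envelope term from $\frac L2\|y\|^2$. ∎

### B. Algorithms and stepwise Lyapunov functions

An *algorithm of order $n$* is a system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad u_k=\nabla f(y_k),\tag{3}$$
with $A\in\mathbb R^{n\times n}$ and $B,C^\top\in\mathbb R^n$, such that $Ae=e$ and $Ce=1$ for some $e\in\mathbb R^n$. This condition makes the minimizer $y_*$ correspond to the fixed point $e\otimes y_*$. We measure the state from that point, so $y_*=0$. The state may include any linear filter of $(y,u)$. The *relative degree* is the least $r$ with $CA^{r-1}B\ne0$. We write $A_h=A+hBC$.

**Definition 1.** A function $V:\mathbb R^{nd}\to\mathbb R$ is a *stepwise Lyapunov function with memory $\ell$ and rate $\rho\in(0,1)$* if there are $\underline c,\overline c>0$ such that
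$$\underline c\|x_k\|^2\le V(x_k)\le \overline c\|x_k\|^2,\qquad V(x_{k+1})\le\rho^2V(x_k)\tag{4}$$
for every $f\in S(m,L)$ with minimizer $0$, every $x_0$, and every $k\ge\ell$.

After $\ell$ steps, the shift register of [8] contains only genuine samples. Hence the function in the conclusion of [8, Theorem 2], with lifting length $\ell$, satisfies Definition 1.

The ratio $(1-\rho^{2(\ell+r)})/(1-\rho^r)$ is increasing in $\rho$, because it is a chord slope of the convex function $z^{2(\ell+r)/r}$. Consequently, equality holds in (1) at a unique point $\rho_{\ell,r}\in(0,1)$, and (1) is equivalent to $\rho\ge\rho_{\ell,r}$.

## III. Lower Bounds for Stepwise Lyapunov Functions

**Assumption 1.** Algorithm (3) has relative degree $r$. In some dimension $d\ge4\ell+4$, it has a stepwise Lyapunov function with memory $\ell$ and rate $\rho$.

Fix $\varrho\in(\rho,1)$ and put $\tau=\varrho^2$. Taking $f=\frac m2\|y\|^2$ in (4) shows that $A_m$ has spectral radius at most $\rho$. Therefore
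$$R(t)=1-(L-m)\,tC(I-tA_m)^{-1}B$$
is analytic on $|t|\le1/\varrho$. It is the transfer function from $p$ to $-q$, with $t$ the unit delay. The relative degree and the identity $(I-A_m)e=-mB$ give
$$R(t)=1+O(t^r),\qquad R(1)=\kappa.\tag{5}$$

### A. From Lyapunov functions to multipliers

For $Q\in\mathcal Q$, define the Laurent polynomial
$$M(t)=\sum_{a,b}Q_{ab}\,\tau^{-a}t^{b-a}.\tag{6}$$

**Lemma 2.** *Under Assumption 1, there is $Q\in\mathcal Q$ with $\mathbf 1^\top Q\mathbf 1>0$ such that $\operatorname{Re}(M(t)R(t))>0$ on $|t|=1/\varrho$.*

*Proof.* For $|t|=1/\varrho$, the signals
$$p_k=t^{-k},\qquad q_k=-R(t)t^{-k},\qquad x_k=t^{1-k}(I-tA_m)^{-1}B$$
solve the linear equations in (3). Identifying $\mathbb C$ with $\mathbb R^2$, we have
$$\langle p_{k-a},q_{k-b}\rangle=\tau^kX_{ab}(t),\qquad X_{ab}(t)=-\tau^{-a}\operatorname{Re}\big(t^{b-a}R(t)\big).$$
The convex hull $K$ of the matrices $X(t)$ is compact and lies in a space of dimension $2\ell+1$.

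Suppose some $X\in K$ satisfies $\sum Q_{ab}X_{ab}\ge0$ for all $Q\in\mathcal Q$. By Carathéodory's theorem, $X$ is a convex combination $\sum_{i=1}^{2\ell+2}\theta_iX(t_i)$. Scale the corresponding trajectories by $\sqrt{\theta_i}$, place them in orthogonal planes of $\mathbb R^d$, and add them. By Lemma 1, any $\ell+1$ consecutive samples of the sum are consistent.

Each segment $x_{k-\ell},\dots,x_{k+1}$ is thus a run of (3) for some objective. Hence (4) holds for all $k\ge\ell$, and $\|x_k\|=O(\rho^k)$. But $\|x_k\|=\varrho^k\|x_0\|$, and $x_0\ne0$ since $B\ne0$. This is a contradiction.

So $K$ is disjoint from the dual cone of $\mathcal Q$. Strict separation gives $Q\in\mathcal Q$ with $\sum Q_{ab}X_{ab}<0$ on $K$, which is the stated inequality. Adding a small positive multiple of $I$ ensures $\mathbf 1^\top Q\mathbf 1>0$. ∎

The multiplier $M$ may be noncausal. The next two lemmas describe how the window restricts its factors.

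**Lemma 3.** *Let $Q\in\mathcal Q$ and $\mathbf 1^\top Q\mathbf 1>0$. Then*
$$M(t)=c\,M_+(t)\,M_-\big(1/(\tau t)\big),\qquad M_\pm(t)=1-\sum_{j=1}^{\ell}h_j^\pm t^j,$$
*where $c>0$, $h_j^\pm\ge0$, and $M_\pm$ have no zeros in $|t|\le1/\tau$. Moreover,*
$$M_+(1/\tau)\,M_-(1)\ge\tau^\ell M_+(1)\,M_-(1/\tau).\tag{7}$$

*Proof.* Put $s=\mathbf 1^\top Q\mathbf 1$. The two numbers
$$M(1)=\sum_a\tau^{-a}(Q\mathbf 1)_a,\qquad M(1/\tau)=\sum_b\tau^{-b}(Q^\top\mathbf 1)_b$$
lie in $[s,\tau^{-\ell}s]$. Thus $M(1/\tau)\ge\tau^\ell M(1)>0$, which gives (7) once the factorization is established.

Write $M=m_0(1-H)$, where $m_0>0$ and $H$ has nonnegative coefficients and no constant term. The function $H$ is convex on $(0,\infty)$ and is less than one at $1$ and $1/\tau$. Hence $|H(t)|<1$ on the annulus $1\le|t|\le1/\tau$.

On this annulus, $\log(1-H)=-\sum_{i\ge1}H^i/i$ has nonpositive Laurent coefficients. Split it as $g_0+g_+(t)+g_-(1/(\tau t))$, where $g_\pm$ are analytic on $|t|\le1/\tau$ and vanish at zero. Set $c=m_0\exp g_0$ and $M_\pm=\exp g_\pm$. Then $1/M_\pm$ have nonnegative Taylor coefficients.

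In the identity $cM_+(t)=M(t)/M_-(1/(\tau t))$, the polynomial $M$ is multiplied by a series in nonpositive powers of $t$ with nonnegative coefficients. The coefficient of $t^j$ is therefore nonpositive for $j\ge1$ and zero for $j>\ell$. The argument for $M_-$ is symmetric. ∎

**Lemma 4.** *Let $W=M_+/M_-=\sum_{j\ge0}w_jt^j$. For every integer $r\ge1$,*
$$\sum_{j\ge0}w_j\,\tau^{-\min(j,r)}\ge\tau^\ell\,W(1).\tag{8}$$

*Proof.* Write $1/M_-=\sum v_jt^j$ with $v_j\ge0$. Put $v(t)=\sum_{j<r}v_jt^j$ and $E=1-M_-v$. The coefficients of $E$ of order below $r$ vanish. The others are coefficients of $(1-M_-)v$, so they are nonnegative, and $E$ has degree below $\ell+r$. It follows that
$$E(1)\ge\tau^{\ell+r}E(1/\tau),\qquad \sum_{j\ge r}v_j=\frac{E(1)}{M_-(1)}.$$

The left side of (8) equals
$$\sum_jv_j\Big[\tau^{-\min(j,r)}-\sum_ih_i^+\tau^{-\min(i+j,r)}\Big].$$
The bracket is at least $\tau^{-j}M_+(1/\tau)$ for $j<r$, and equals $\tau^{-r}M_+(1)$ for $j\ge r$. Using (7), the sum is therefore at least
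$$M_+(1/\tau)v(1/\tau)+\tau^{-r}W(1)E(1)\ge\tau^\ell W(1)\big[M_-(1/\tau)v(1/\tau)+E(1/\tau)\big].$$
The last bracket equals one. ∎

### B. The rate limit

**Theorem 1.** *Under Assumption 1, inequality (1) holds. In particular, $\rho^r>1-1/\sqrt\kappa$ and*
$$1-\rho^r\le\Delta:=\min\Big\{\frac{2(\ell+r)}{r\kappa},\ \frac1{\sqrt\kappa}\Big\}.\tag{9}$$

*Proof.* Take $Q$ from Lemma 2. On $|t|=1/\varrho$ we have $1/(\tau t)=\bar t$, so $M=c|M_-|^2W$. Hence $Z=WR=\sum z_jt^j$ is analytic with positive real part on $|t|\le1/\varrho$. By (5), $Z(1)=\kappa W(1)$ and $z_j=w_j$ for $j<r$.

Integrate $Z(\lambda/\varrho)|1-\lambda^r|^2$ over the unit circle against the Poisson kernel $(1-\tau)/|1-\varrho\lambda|^2$, whose Fourier coefficients are $\varrho^{|j|}$. This gives
$$0\le\sum_{j\ge0}z_j\big(2-\varrho^r-\varrho^{|j-r|-j}\big)=\varrho^{-r}\Big[\sum_{j<r}z_j(1-\tau^{r-j})-(1-\varrho^r)^2Z(1)\Big].$$
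By Lemma 4,
$$\begin{aligned}\kappa(1-\varrho^r)^2W(1)&\le\sum_{j<r}w_j(1-\tau^{r-j})\\&=W(1)-\tau^r\sum_{j\ge0}w_j\tau^{-\min(j,r)}\le(1-\tau^{\ell+r})W(1).\end{aligned}$$
Divide by $W(1)>0$ and let $\varrho\downarrow\rho$ to obtain (1). The right side of (1) is less than one and, by Bernoulli's inequality, at most $2(\ell+r)(1-\rho^r)/r$. This gives the remaining claims. ∎

Thus, for $0<\theta<1$, certifying $1-\rho^r=\theta/\sqrt\kappa$ requires
$$\ell+r\ge\frac{r\ln(1-\theta^2)}{2\ln(1-\theta/\sqrt\kappa)}\sim\frac{r\sqrt\kappa}{2\theta}\ln\frac1{1-\theta^2}\qquad(\kappa\to\infty).$$

**Remark 1.** A projection in the Lyapunov norm can also move the stored samples. If one therefore requires the decrease from every lifted state, the memory in Definition 1 is zero. Theorem 1 then gives $\rho^r\ge(\kappa-1)/(\kappa+1)$, however long the register is.

### C. Accelerated algorithms and total order

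A short window might still be expected to certify a fast algorithm at a slow rate. The next result rules this out.

**Theorem 2.** *Let Assumption 1 hold and let $\sigma\in(0,1)$. Suppose that $\limsup_k\|y_k\|^{1/k}\le\sigma$ for every initial state and every $f=\frac h2\|y\|^2$ with $h\in[m,L]$. Then*
$$\kappa\,\frac{1-\sigma}{1+\sigma}\le4(\ell+1).$$

*Proof.* Keep $W$ and $Z$ from the previous proof. Lemma 4 with $r=1$ gives
$$W(1)\ge\frac{1-\tau}{1-\tau^{\ell+1}}\ge\frac1{\ell+1}.$$
For $\ell\ge1$ and $t\in[0,1]$, the signs of the coefficients in Lemma 3 give
$$M_+(t)\ge1-t+tM_+(1),\qquad M_-(t)\le1-t^\ell+t^\ell M_-(1)\le\ell(1-t)+tM_-(1).$$
Hence $W\ge1/(\ell+1)$ on $[0,1]$. This also holds for $\ell=0$, where $W=1$. Since $Z(0)=1$, Harnack's inequality yields
$$R(\sigma)\le(\ell+1)Z(\sigma)\le(\ell+1)\frac{1+\sigma}{1-\sigma}.$$

By hypothesis, each $G_h(t)=tC(I-tA_h)^{-1}B$ is analytic on $|t|<1/\sigma$. Since $G_h=G_m/(1-(h-m)G_m)$, the function $G_m$ omits $[1/(L-m),\infty)$ there. So $R$ omits $(-\infty,0]$, and $\sqrt R$ has positive real part. Harnack's inequality between $t=1$ and $t=\sigma$ gives
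$$\sqrt\kappa\le\frac{1+\sigma}{1-\sigma}\cdot\frac{1-\sigma^2}{1+\sigma^2}\sqrt{R(\sigma)}\le2\sqrt{R(\sigma)}.$$
Combining the two estimates proves the claim. ∎

Nesterov's method with its standard tuning and the triple momentum method both have $\sigma=1-1/\sqrt\kappa$ [1], [2]. They therefore need $\ell+1>\sqrt\kappa/8$, whatever linear filter is attached.

Waiting longer before requiring the decrease does not help unless the state is also enlarged.

**Theorem 3.** *For an algorithm of order $n$, a stepwise Lyapunov function with any finite memory also has memory $n$, with the same rate. Hence, for $d\ge4n+4$, Theorems 1 and 2 hold with $n$ in place of $\ell$.*

*Proof.* We first prove the following claim by induction on $n$. For any triple $(A,B,C)$ of order $n$, there is $h\in\{m,L\}$ such that, whenever $F$ is continuous and $F(y)-hy$ is bounded, the map $\Phi(x)=Ax+BF(Cx)$ satisfies $\operatorname{im}\Phi^n\subseteq\operatorname{im}\Phi^k$ for all $k$.

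The case $n=0$ is trivial. If $A_h$ is invertible for some $h\in\{m,L\}$, then $\Phi$ is an invertible linear map plus a bounded continuous map. It is onto by Brouwer's theorem.

Otherwise $\det A_h=\det A+hC\operatorname{adj}(A)B$ vanishes identically. Then there is $v\ne0$ with $Av=0$ and $Cv=0$, or $w\neq0$ with $w^\top A=0$ and $w^\top B=0$. Indeed, the first case holds if $\dim\ker A\ge2$. If $\dim\ker A=1$, then $\operatorname{adj}(A)=vw^\top$ for right and left null vectors $v,w$.

In either case, $\Phi=\Phi_1\circ\Phi_2$ factors through $\mathbb R^{(n-1)d}$:

- In the first case, write $A=A'T$ and $C=C'T$. Take $\Phi_2=T$ and $\Phi_1(z)=A'z+BF(C'z)$.
- In the second case, write $A=TA'$ and $B=TB'$. Take $\Phi_1=T$ and $\Phi_2(x)=A'x+B'F(Cx)$.

The map $\Psi=\Phi_2\circ\Phi_1$ has the same form as $\Phi$, with order $n-1$. With the $h$ supplied by induction,
$$\operatorname{im}\Phi^n\subseteq\Phi_1(\operatorname{im}\Psi^{n-1})\subseteq\Phi_1(\operatorname{im}\Psi^k)\subseteq\operatorname{im}\Phi^k.$$
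This proves the claim.

Now let $V$ have memory $\ell$, and take a run $x_0,\dots,x_{n+1}$. By Lemma 1, the same run is produced by an objective with $\nabla f(y)-hy$ bounded. The claim gives $x_n=\Phi^\ell(x')$ for some $x'$. Applying (4) to the run from $x'$ proves (4) at $k=n$. Later times follow by time invariance. ∎

## IV. Matching Algorithms and Analysis

In this section $\tau=\rho^2$, and $M$ is again given by (6).

### A. An extremal multiplier

**Lemma 5.** *Let $\rho\in(0,1)$, and let $\ell=0$ or $\ell\ge r-1$. There is an upper triangular $Q\in\mathcal Q$ such that*
$$M(t)=1-\sum_{j=1}^rc_j(\rho t)^j,\qquad M(1/\tau)=\tau^\ell M(1)>0,$$
*where $c_j\ge0$, $c_j=0$ for $j>\ell$, and $c_j=c_{r-j}$ for $0<j<r$.*

*Proof.* For $\ell=0$, take $Q=1$. Otherwise, for each residue $i$ modulo $r$, consider the increasing path with vertex set
$$\{0,\ell\}\cup\{a\in\{0,\dots,\ell\}:a\equiv i\}.$$
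Let $Q^{(i)}$ have entry $1$ at $(a,a)$ for each vertex, $-1$ at $(a,b)$ for each step from $a$ to $b$, and zeros elsewhere. Its only nonzero row sum is a one in row $\ell$, and its only nonzero column sum is a one in column $0$. So every nonzero combination $Q=\sum_i\omega_iQ^{(i)}$ with $\omega_i\ge0$ lies in $\mathcal Q$ and satisfies $M(1/\tau)=\tau^\ell M(1)>0$.

Since $\ell\ge r-1$, every residue occurs in $\{0,\dots,\ell\}$. All steps have length at most $r$. A step of length $j<r$ occurs exactly as $(0,j)$ in path $j$ and as $(\ell-j,\ell)$ in path $\ell-j$. Before normalization,
$$c_j=\omega_j\rho^{-j}+\omega_{\ell-j}\rho^{j-2\ell}\qquad(0<j<r),$$
with indices of $\omega$ taken modulo $r$.

Set $\omega_{i\ell}=\rho^{(2\ell-r)i}$ for $1\le i\le r/\gcd(r,\ell)$, and set the other weights to zero. Then $\omega_{i+\ell}=\rho^{2\ell-r}\omega_i$ whenever $i\not\equiv0$. Taking $i=-j$ gives
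$$c_j=\omega_j\rho^{-j}+\omega_{r-j}\rho^{-(r-j)}=c_{r-j}.$$
Finally, scale $Q$ so that $M(0)=1$. ∎

### B. Sharpness of the rate limit

Take $\rho=\rho_{\ell,r}$ in Lemma 5, and let $U$ be the $r\times r$ cyclic shift. Since $M(1/\rho)\ge M(1/\tau)>0$, we have $\sum c_j<1$. The matrix $\Gamma=I-\frac12\sum_{0<j<r}c_jU^j$ is therefore symmetric and positive definite. Let $\gamma$ be the first column of $\Gamma^{1/2}$. Since $\Gamma^{1/2}$ commutes with $U$,
$$\gamma^\top\gamma=1,\qquad\gamma^\top U^j\gamma=-c_j/2\quad(0<j<r).$$

Consider the iteration
$$(L-m)y_k=\sum_{j=1}^rc_j\rho^jq_{k-j}-2\gamma^\top\eta_k,\qquad \eta_{k+1}=\rho U(\eta_k+\gamma p_k).\tag{10}$$
Its state $x_k$ consists of $\eta_k\in\mathbb R^{rd}$ and the last $\ell$ samples.

**Theorem 4.** *Let $\ell=0$ or $\ell\ge r-1$. Then (10) is an algorithm of relative degree $r$. For every $d$ and every $\varrho\in(\rho_{\ell,r},1)$, it has a quadratic stepwise Lyapunov function with memory $\ell$ and rate $\varrho$.*

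*Proof.* The first equation in (10) says that
$$s_k:=q_k-\sum_jc_j\rho^jq_{k-j}=-p_k-2\gamma^\top\eta_k.\tag{11}$$
Hence the transfer function from $p$ to $-q$ is $Z/M$, where
$$Z(t)=1+2\sum_{j\ge1}(\rho t)^j\gamma^\top U^j\gamma=\frac{1+(\rho t)^r-\sum_{0<j<r}c_j(\rho t)^j}{1-(\rho t)^r}.$$
Since $Z-M=(2+c_r)(\rho t)^r+O(t^{r+1})$, the relative degree is $r$. The symmetry $c_j=c_{r-j}$ gives
$$(1-\rho^r)^2Z(1)=M(1)-\tau^rM(1/\tau)=(1-\tau^{\ell+r})M(1).$$
Thus $Z(1)=\kappa M(1)$. The constant signals $p=-m$ and $q=L$, that is, $y=1$ and $u=0$, then define a fixed point, as (3) requires.

By (10) and (11),
$$\|\eta_k\|^2-\tau^{-1}\|\eta_{k+1}\|^2=\langle p_k,s_k\rangle.$$
Define a quadratic form in the stored samples by
$$\Theta_k=\sum_{i=0}^{\ell-1}\tau^{-i}\sum_{i<a\le b\le\ell}Q_{ab}\langle p_{k+i-a},q_{k+i-b}\rangle.$$
Principal submatrices of $Q$ are doubly hyperdominant, so Lemma 1 gives $\Theta_k\ge0$ for $k\ge\ell$. Telescoping in $i$ gives
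$$\Theta_k-\tau^{-1}\Theta_{k+1}=\sum_{a,b}Q_{ab}\langle p_{k-a},q_{k-b}\rangle-\langle p_k,s_k\rangle.$$
Set $V_0(x_k)=\|\eta_k\|^2+\Theta_k$. For $k\ge\ell$, Lemma 1 now yields $V_0(x_{k+1})\le\tau V_0(x_k)$. In addition,
$$\|p_k\|\le\|\eta_k\|+\|\eta_{k+1}\|/\rho\le2\sqrt{V_0(x_k)}.$$

The polynomial $M$ has no zeros in $|t|\le1/\tau$. So $A_m$, which describes (10) with $p=0$, has spectral radius $\rho$. There are consequently a positive definite quadratic form $V_1$ and a constant $c'$ with
$$V_1(x_{k+1})\le\varrho^2V_1(x_k)+c'\|p_k\|^2.\tag{12}$$
Choose $\varepsilon>0$ with $\tau+4c'\varepsilon\le\varrho^2$. Then $V_0+\varepsilon V_1$ satisfies (4) with rate $\varrho$. ∎

### C. Positive definite certificates

The form in Theorem 4 may be negative at states that no run reaches. Requiring a norm, as the projection in [8] does, costs at most a constant factor.

**Theorem 5.** *For all $\ell\ge0$ and $r\ge1$, there is an algorithm of relative degree $r$ that has, in every dimension, a positive definite quadratic stepwise Lyapunov function with memory $\ell$ and rate $(1-\Delta/16)^{1/r}$, where $\Delta$ is given in (9).*

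*Proof.* Suppose a one-step algorithm has such a function $V$, with memory $\ell'$ and rate $\varrho$. Keep $r$ copies of its state in a queue $x^{(0)},\dots,x^{(r-1)}$. At each step, update the last copy and move it to the front. The resulting algorithm has relative degree $r$, and $\sum_j\varrho^{2j/r}V(x^{(j)})$ has memory $r\ell'$ and rate $\varrho^{1/r}$. It therefore suffices to reach $\varrho=1-\Delta/16$ with relative degree one and memory at most $\ell/r$.

Let
$$J=\Big\lfloor\min\Big\{\frac{\ell+r}{4r},\sqrt{\kappa/6}\Big\}\Big\rfloor,\qquad\text{so that}\quad\Delta<\frac{8(J+1)}\kappa.$$
If $J\le1$, use gradient descent with step $2/(L+m)$ and $V=\|y\|^2$. Its rate is $1-2/(\kappa+1)<1-\Delta/16$.

Let $J\ge2$, $N=4J$ and $\vartheta=1-1/J$. Choose $\rho\in(0,1)$ with $(1-\rho)(1-\vartheta\rho)=1/\kappa$. Then $1-\rho\le J/\kappa\le1/(6J)$. This implies $\rho^N\ge1/3$ and $1-\vartheta\rho\le7/(6J)$, so
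$$1-\rho\ge\frac{6J}{7\kappa}\ge\frac\Delta{14}.$$

Use the algorithm
$$\eta_{k+1}=\rho(\eta_k+p_k),\quad\delta_{k+1}=\vartheta\rho(\delta_k+p_k),\quad(L-m)y_k=-J(\eta_k-\vartheta\delta_k),$$
with the last $N-1\le\ell/r$ samples added to its state. Its transfer function is $R(t)=1/((1-\rho t)(1-\vartheta\rho t))$. So the relative degree is one, and $R(1)=\kappa$ gives the required fixed point.

Write $\hat\eta_k=\eta_k+p_k$ and $\hat\delta_k=\delta_k+p_k$. Then
$$q_k=-J(\hat\eta_k-\vartheta\hat\delta_k),\qquad\rho q_{k-1}=-J(\hat\eta_k-\hat\delta_k),$$
the second identity holding for $k\ge1$.

Let $Q$ be the $N\times N$ upper bidiagonal matrix with $Q_{aa}=\rho^a(N-a)$ and $Q_{a,a+1}=-Q_{a+1,a+1}$. It is doubly hyperdominant. Put $b_a=\rho^a(3J-a)$ for $a<N$, and $b_N=0$. For $k\ge N-1$, inequality (2) becomes
$$\sum_{a<N}\big\langle p_{k-a},\,J\rho^a\hat\eta_{k-a}+b_a\hat\delta_{k-a}\big\rangle\le0.\tag{13}$$

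For $0\le a\le N$, define
$$\beta_a=\vartheta^{-2}\Big[b_a+(1-\vartheta^2)\sum_{i<a}\rho^{2(a-i)}b_i\Big].$$
These numbers satisfy $\beta_0=\vartheta^{-2}b_0$ and $\beta_a-\rho^{-2}\beta_{a+1}=b_a-(\vartheta\rho)^{-2}b_{a+1}$.

They are also nonnegative. This is clear for $a\le3J$. For $3J<a\le N$, it follows from $\rho^{-a}b_a\ge-J$, $1-\vartheta^2\ge1/J$, and
$$\sum_{i<a}\rho^{a-i}(3J-i)\ge\frac13\cdot\frac{9J^2}2-\frac{J^2}2=J^2.$$

Running the recursions backward expresses $\eta_{k-a}$ and $\delta_{k-a}$, for $a<N$, as linear functions of $x_k$. Thus
$$V_0(x_k)=\sum_{a<N}\big(J\rho^a\|\eta_{k-a}\|^2+\beta_a\|\delta_{k-a}\|^2\big)$$
is a positive semidefinite form on the whole state space. Substitute
$$2\langle p_j,\hat\eta_j\rangle=\|p_j\|^2+\rho^{-2}\|\eta_{j+1}\|^2-\|\eta_j\|^2$$
and its analogue for $\delta$ into (13). The result is
$$V_0(x_k)-\rho^{-2}V_0(x_{k+1})\ge\rho^{-2}\beta_N\|\delta_{k-N+1}\|^2+\sum_{a<N}Q_{aa}\|p_{k-a}\|^2\ge N\|p_k\|^2.$$

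Here $A_m$ has spectral radius $\rho<\varrho$, so (12) holds for some positive definite $V_1$. For $\varepsilon>0$ with $\varepsilon c'\le\rho^2N$, the form $V_0+\varepsilon V_1$ is positive definite and has rate $\varrho$. ∎

## V. Numerical Example

The example in [8] has $\kappa=10$ and $r=2$. For this relative degree, Theorems 1 and 4 determine the exact limit for every $\ell$.

| $\ell$ | 0 | 1 | 2 | 4 | 9 | $\infty$ |
|---|---|---|---|---|---|---|
| $\rho_{\ell,2}$ | 0.9045 | 0.8746 | 0.8564 | 0.8388 | 0.8284 | 0.8269 |

The rate reported in [8] for $\ell=9$ is $0.827$. Already at $\rho=0.828$, the left side of (1) exceeds $0.988$ and the right side is below $0.985$. No algorithm (3) of relative degree two therefore has a dimension-free stepwise certificate with the reported parameters. This does not contradict the convergence rate of the unconstrained algorithm in that example, which was obtained by IQC synthesis.

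A possible source of the discrepancy is that [8] adds to $Q$ a term $T_\rho\tilde QT_\rho$, with $\tilde Q\in\mathcal Q$ and $T_\rho=\operatorname{diag}(1,\rho,\dots,\rho^\ell)$. This term is not a valid pointwise constraint in general. For $\tilde Q=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, it asserts that $\langle p_0-\rho p_1,q_0-\rho q_1\rangle\ge0$. The scalar samples $(q_0,p_0)=(\rho/2,1)$ and $(q_1,p_1)=(1,1)$ are consistent, by the construction in Lemma 1 with $\varphi(q)=\max(q,0)$. They give the value $-\rho(1-\rho)/2<0$.

## VI. Conclusion

Inequality (1) limits every dimension-free, objective-independent stepwise Lyapunov function of a linear time-invariant algorithm. It is exact for $\ell=0$ and $\ell\ge r-1$. A projected method whose guarantee is inherited from such a function needs $\ell+r$ of order $r\sqrt\kappa$ to certify $1-\rho^r$ of order $1/\sqrt\kappa$, and no finite window certifies the interleaved triple momentum rate. For $0<\ell<r-1$, and under the requirement of positive definiteness, we have determined the best value of $1-\rho^r$ only within a factor 16. Time-varying and nonlinear algorithms are not covered.

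## References

[1] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[2] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[3] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, vol. 68, 2022.

[4] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

[5] J. Miller, C. Scherer, F. Jakob, and A. Iannelli, "Structure, analysis, and synthesis of first-order algorithms," arXiv:2603.24795, 2026.

[6] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

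[7] M. Li, I. Lestas, and M. Nagahara, "First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts," arXiv:2503.13965, 2025.

[8] M. Li, Y. Zhou, X. Shen, and M. Nagahara, "A canonical structure for constructing projected first-order algorithms with delayed feedback," arXiv:2604.02762, 2026.

[9] A. Taylor, B. Van Scoy, and L. Lessard, "Lyapunov functions for first-order methods: Tight automated convergence guarantees," in *Proc. ICML*, 2018.

[10] B. Van Scoy and L. Lessard, "Absolute stability via lifting and interpolation," in *Proc. IEEE CDC*, 2022.

[11] L. Lessard and P. Seiler, "Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate," in *Proc. ACC*, 2020.

[12] C. Scherer and C. Ebenbauer, "Convex synthesis of accelerated gradient algorithms," *SIAM J. Control Optim.*, vol. 59, 2021.

[13] A. Kharitenko and C. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Autom. Control*, 2024.

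[14] S. Pokutta and B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," arXiv:2610.15125, 2026.

[15] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, 2023.

[16] I. K. Ozaslan, T. T. Georgiou, and M. R. Jovanović, "Automated algorithm design via Nevanlinna–Pick interpolation," arXiv:2509.21416, 2025.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[18] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[19] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

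[20] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
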